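# An Exact Criterion for the Identifiability of Comparative Deep Generative Models with Unknown Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive deep generative model explains a background data set by one block of latent variables, and a target data set by that block together with an independent salient block. Lopez et al. (2024) proved that the two blocks are identifiable for injective piecewise affine mixing functions, when the priors are standard Gaussian and the block dimensions are known. We allow unknown nonparametric priors and find a necessary and sufficient condition. For positive $C^2$ densities that vanish at infinity, the model is identifiable if and only if there is no open set on which the joint latent density is constant along two linearly independent directions. The competing model may have arbitrary priors and arbitrary block dimensions. A second theorem requires no smoothness and allows atoms and bounded supports: it suffices that neither log-density is affine along a direction on an open set. Among regular priors with densities, this gives the largest identifiable class closed under independent products.

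## 1 Introduction

Deep generative models (DGMs) are often used to compare data sets, such as perturbed and unperturbed cells. In *contrastive analysis*, background variables $z$ describe the variation common to both data sets, and salient variables $s$ describe the variation found only in the target (Abid and Zou, 2019; Weinberger et al., 2023). This interpretation is justified only if all models that fit the data divide the variation in the same way.

Lopez et al. (2024, Theorem 1) gave such a guarantee for injective piecewise affine decoders, when the true and learned models both have standard Gaussian priors of the same dimensions. In practice the true priors are unknown. Salient variables may form clusters, be nonnegative, or vanish on target cells that escape the perturbation. Existing guarantees for this decoder class rest on analytic continuation, so they restrict both models to Gaussian mixtures or related analytic families (Kivva et al., 2022; Xu et al., 2026; Wu, 2026).

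We ask which priors make the model identifiable when the learned priors are unrestricted. For smooth priors we give a complete answer (Theorem 1). The only obstruction is a *plateau*, an open set on which the joint density is constant along a plane of directions. For non-smooth priors we give a sufficient condition (Theorem 2), which is optimal among conditions preserved by independent products (Corollary 2). Each theorem contains that of Lopez et al., and each also identifies the block dimensions.

Section 2 gives the background and Section 3 the results. Section 4 discusses misspecification. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2 Background

### 2.1 Comparative Analysis with Deep Generative Models

A map is *piecewise affine* (PA) if it is continuous and its domain is a finite union of closed convex polyhedra, on each of which it is affine. Compositions of PA maps are PA. An injective PA map is a homeomorphism onto a closed set, and its inverse is PA.

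A *contrastive model* is a triple $(f,\mu,\nu)$. The priors $\mu$ and $\nu$ are Borel probability measures on $\mathbb R^p$ and $\mathbb R^q$, with $p,q\ge1$. The mixing function $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^d$ is injective and PA. The target and background distributions are the pushforwards
$$f_\#(\mu\otimes\nu)\qquad\text{and}\qquad f_\#(\mu\otimes\delta_0).$$
We write $x=(z,s)$, $n=p+q$, $\rho=\mu\otimes\nu$ and $K=\operatorname{supp}\rho$.

### 2.2 Identifiability of Non-linear Latent Variable Models

Independence does not identify latent variables under general non-linear mixing (Hyvärinen and Pajunen, 1999). A background data set does not remove this difficulty: a Gaussian $z$ can be rotated through an angle depending on $s$ (Lopez et al., 2024, Example 1).

Kivva et al. (2022) showed that two injective PA maps generating the same distribution from Gaussian mixtures differ by an affine map. Lopez et al. then used the background data to show that this map is block diagonal. With unrestricted priors the first step is false, since either block can be reparametrized by a non-affine PA homeomorphism. We therefore prove block structure directly.

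## 3 A Theory of Identifiability for Unknown Priors

### 3.1 Subspace Identifiability

A contrastive model $(\tilde f,\tilde\mu,\tilde\nu)$, of any block dimensions $\tilde p,\tilde q$, is *equivalent* to $(f,\mu,\nu)$ if it has the same target and background distributions. In that case $v=\tilde f^{-1}\circ f$ is an injective PA map whose domain contains $K$. It sends true latent variables to learned ones.

**Definition 1 (Subspace identifiability).** The model $(f,\mu,\nu)$ is *subspace identifiable* if, for every equivalent model, there are maps $g,h$ such that $v(z,s)=(g(z),h(s))$ on $K$.

Such $g,h$ are injective, and $\tilde\mu=g_\#\mu$, $\tilde\nu=h_\#\nu$. This ambiguity is unavoidable, since every pair of PA homeomorphisms with $h(0)=0$ arises from an equivalent model.

The following assumptions concern only the true priors.

**Definition 2 (Regular and smooth priors).** A prior $\mu$ is *regular* if its support is the closure of a connected open set $\mathcal Z$ on which its absolutely continuous part has density $e^U$, with $U\in L^1_{\rm loc}(\mathcal Z)$. A singular part is allowed. It is *smooth* if $\mu=e^U dz$ with $U\in C^2(\mathbb R^p)$ and $U(z)\to-\infty$ as $|z|\to\infty$.

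Let $\mathcal S$ and $V$ be the corresponding objects for $\nu$, and put
$$D=\mathcal Z\times\mathcal S,\qquad W(z,s)=U(z)+V(s).$$
Derivatives are understood in the sense of distributions.

**Definition 3 (Plateaus and curved priors).** A *plateau* of a function $F$ is a nonempty open set on which $\partial_wF=\partial_{w'}F=0$ for two fixed linearly independent vectors $w,w'$. The function $F$ is *curved* on an open set $O$ if, for every $w\ne0$, the derivative $\partial_wF$ is constant on no nonempty open subset of $O$. A prior is *curved* if it is regular and $U$ is curved on $\mathcal Z$.

A plateau leaves room for a PA version of the rotation counterexample.

**Example 1 (Counterexample).** Let $\mu,\nu$ be regular and absolutely continuous, and suppose $W$ has a plateau. Choose affine coordinates $(\xi,y)\in\mathbb R^2\times\mathbb R^{n-2}$ such that $C=\{\|\xi\|_\infty\le3,\ \|y\|_\infty\le1\}$ is a small subset of the plateau, $C$ misses $\{s=0\}$, and $W$ depends only on $y$ in $C$. Put
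$$r=\|\xi\|_\infty,\qquad \theta=\max\{0,\ 1-|r-2|-\|y\|_\infty\}.$$
Let $\Psi$ fix $y$ and move $\xi$ counterclockwise by arc length $\theta$ along the square $\{\|\cdot\|_\infty=r\}$. On the sector $\xi_1\ge|\xi_2|$ this is
$$\xi\mapsto\big(r-(\xi_2+\theta-r)_+,\ \min\{r,\xi_2+\theta\}\big),$$
and the other sectors are symmetric. Thus $\Psi$ is a PA homeomorphism equal to the identity outside $C$. Since $d\xi$ is $dr$ times arc length, $\Psi$ preserves Lebesgue measure. It also preserves $W$, and hence $\rho$.

The model $(f\circ\Psi^{-1},\mu,\nu)$ is therefore equivalent to $(f,\mu,\nu)$, with $v=\Psi$. Suppose $\Psi=(g,h)$ on $K$. Taking $s\in\mathcal S$ outside the projection of $C$ gives $g=\mathrm{id}$, and likewise $h=\mathrm{id}$. But $\Psi$ is not the identity, so the model is not subspace identifiable.

### 3.2 Identifiability Result for Smooth Priors

For smooth priors, there is no other obstruction.

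**Theorem 1 (Identifiability criterion).** *A contrastive model with smooth priors is subspace identifiable if and only if $W$ has no plateau. If $W$ has a plateau, identifiability fails even among models with the true priors and dimensions.*

The proof is in Appendix C. Where $v$ first mixes the blocks, independence forces it to act as a shear along a direction in which $W$ is constant. We follow a line in that direction. The density cannot stay constant along the whole line, so the shear must turn, and continuity of $\nabla W$ creates a plateau at the turn. To make this argument possible with unknown learned priors, we first construct a symmetry of the true prior by exchanging $\tilde z$ with an independent copy.

The standard Gaussian has no plateau, so Theorem 1 of Lopez et al. is a special case. For factorized priors the criterion is explicit.

**Corollary 1 (Independent coordinates).** *Suppose the priors are smooth and $W(x)=\sum_{i=1}^nU_i(x_i)$. Subspace identifiability fails exactly when at least three of the $U_i$ are affine on some interval, or at least two are constant on some interval.*

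*Proof.* On an open box, $\partial_wW=0$ means that $U_i'$ equals a constant $c_i$ whenever $w_i\ne0$, and that $\sum c_iw_i=0$. Suppose $k$ of the $U_i$ are affine on their sides of the box. The space of such $w$ then has dimension $k$ if all their slopes vanish, and $k-1$ otherwise. ∎

### 3.3 Identifiability Result for Non-smooth Priors

Theorem 1 does not hold for merely Lipschitz log-densities.

**Example 2.** Let $p=q=1$ and $W=-|z|-|s-1|-\log4$. There is no plateau. In the coordinates $\xi=4(z+s-1,\ z-s+1)$, however, $W$ is a function of $\|\xi\|_\infty$. The map $\Psi$ of Example 1 again preserves $\rho$ and fixes $\{s=0\}$, so identifiability fails.

A stronger non-degeneracy condition removes the need for smoothness altogether.

**Theorem 2 (Curved priors).** *A contrastive model with curved priors and $0\in\operatorname{supp}\nu$ is subspace identifiable. The conclusion of Definition 1 holds even for models that match only the target distribution and the support of the background distribution.*

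The proof is in Appendix B. Every positive real-analytic density on $\mathbb R^p$ is curved, because a locally constant $\partial_wU$ would be globally constant, contradicting integrability. Other examples are strictly log-concave densities, Gamma laws of shape other than $1$, and spike-and-slab laws with a curved slab. Independent products of curved priors are curved: if $\partial_{w_1}U(z)+\partial_{w_2}V(s)$ is constant on a box, so is each term.

**Corollary 2 (Optimality).** *Let $\pi$ be regular and absolutely continuous, with $0\in\operatorname{supp}\pi$. Let $k,l\ge1$ and $k+l\ge3$. A model with priors $\pi^{\otimes k},\pi^{\otimes l}$ is subspace identifiable if and only if $\pi$ is curved.*

*Proof.* Sufficiency follows from Theorem 2. If the log-density of $\pi$ has constant derivative along $w\neq0$ on an open set $O$, then $O^{k+l}$ is a plateau, with directions $(w,-w,0,\dots)$ and $(0,w,-w,\dots)$. Example 1 applies. ∎

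Among such priors, the curved ones thus form the largest product-closed class for which identifiability holds. In particular, identically distributed Laplace, exponential or uniform coordinates give a non-identifiable model once $p+q\ge3$.

### 3.4 Extensions to Multi-group Models and Observational Noise

In the multi-group model, $f$ is an injective PA function of three independent blocks. One observes the laws of $f(z,t^1,0)$ and $f(z,0,t^2)$.

**Corollary 3 (Multi-group models).** *Suppose the three priors are curved, and those of $t^1,t^2$ have $0$ in their supports. For any multi-group model with the same two laws, $v$ is $(g(z),h_1(t^1),0)$ on the latent support of the first group and $(g(z),0,h_2(t^2))$ on that of the second.*

*Proof.* By injectivity, the two observed supports intersect in $f(\operatorname{supp}\mu\times\{0\}\times\{0\})$. Being nonempty, the intersection also equals $\tilde f(\operatorname{supp}\tilde\mu\times\{0\}\times\{0\})$. Theorem 2 therefore applies to each group. In both cases $g(z)$ is the first block of $v(z,0,0)$. ∎

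All these results carry over to any fixed noise mechanism whose output law determines its input law. Additive Gaussian noise of known covariance qualifies, by division of characteristic functions. So does Poisson noise with a known continuous injective link, because the probability generating function of the counts determines the Laplace transform of the intensities on $[0,1]^d$. These are the standard reductions (Teicher, 1961; Lopez et al., 2024), and they do not involve the priors.

## 4 Impact of Misspecification

Under either theorem, a learned model that fits the data is disentangled whatever its priors and dimensions. If $\tilde p>p$ or $\tilde q>q$, its priors concentrate on sets of the true dimensions $p$ and $q$. Theorem 2 also allows the law of $z$ to change between the two data sets, provided its support does not.

Injectivity of $\tilde f$ cannot be dropped. Lopez et al. (2024) illustrate this with a discontinuous decoder. When priors are learned, a continuous PA decoder already gives a counterexample.

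**Example 3.** Let $f$ be the identity on $\mathbb R^2$, with standard Gaussian priors, and let $N$ be the standard normal distribution function. For $a>0$,
$$G_a(t)=\frac{N(t)-N(t-a)}{N(t+a)-N(t-a)}=\frac{\int_{-a}^0e^{-tr-r^2/2}\,dr}{\int_{-a}^ae^{-tr-r^2/2}\,dr}$$
increases from $0$ to $1$. Let $\tilde s=(s,u)$, where $s$ is standard normal and $u$ has conditional distribution function $G_{|s|}$. Let $\tilde z$ be an independent standard normal variable, and set
$$\tilde f(\tilde z,s,u)=\big(\operatorname{median}(\tilde z-|s|,\,u,\,\tilde z+|s|),\ s\big).$$
Given $s$, with $a=|s|$, the first coordinate has distribution function
$$N(t-a)+[N(t+a)-N(t-a)]\,G_a(t)=N(t).$$
Also $\tilde f(\tilde z,0,0)=(\tilde z,0)$. Both distributions are matched, yet the true background variable depends on $\tilde s$.

## 5 Conclusion

For contrastive models with injective PA decoders, neither the priors nor the block dimensions need to be known. Among smooth priors, the absence of a plateau is necessary and sufficient for identifiability. Among non-smooth priors, curvedness is sufficient, and is optimal in the sense of Corollary 2. We have not characterized every identifiable pair of non-smooth priors, and our results concern exact distributions rather than finite samples.

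## Appendix A. Related Work

**Piecewise affine decoders.** The closest works are Lopez et al. (2024) and Kivva et al. (2022). Both remark that their arguments extend to suitable exponential families with analytic densities. Xu et al. (2026) treat degenerate Gaussian mixtures. Wu (2026) allows discontinuous and non-injective decoders under symmetry-breaking conditions, with Gaussian mixtures in both models. We retain the decoder class of Lopez et al. and remove the parametric assumption from both models.

**Other sources of identifiability.** Shrestha and Fu (2024) identify content and style of unknown dimensions under a variability assumption across domains. Moran and Krishnan (2026) use anchor features in a multi-study model. We assume neither. Manring and Huang (2026) study real-analytic mixing of Laplace-like sources. The kinks in those densities give identifiability there, whereas Laplace priors are an obstruction for PA mixing.

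**Origins of the techniques.** Xi and Bloem-Reddy (2023) describe indeterminacies through maps between latent distributions. Example 1 adapts the radius-dependent rotations of Hyvärinen and Pajunen (1999); see Henriques and Pak (2004) on the flexibility of volume-preserving PA maps. Expressing independence through mixed derivatives of a log-density is standard in independent subspace analysis (Theis, 2006). The finite-difference elimination in Appendix C.3 goes back to Darmois (1953) and Skitovich (1953).

## Appendix B. Identifiability for Curved Priors

### B.1 Preliminary Results

For each PA map, fix finitely many hyperplanes that cut out its polyhedra. The components of their complement are *chambers*. On a chamber in its domain, the map agrees with an affine map, called a *piece*. Kernels, ranks and determinants of affine maps refer to their linear parts.

A *wall point* lies on exactly one of the hyperplanes, its *wall*. Any two chambers meeting a connected open set are joined by a chain of chambers through wall points in that set. This holds because finitely many affine subspaces of codimension two do not disconnect it. For an injective PA map between spaces of equal dimension, the two pieces at a wall have determinants of the same sign.

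Let $\ell$ be a nonconstant affine function with linear part $\ell_1(z)+\ell_2(s)$. We call $\{\ell=0\}$ a *$z$-wall* if $\ell_2=0$, an *$s$-wall* if $\ell_1=0$, and *oblique* otherwise.

In this subsection, $\mu,\nu$ are regular, and $v=(v_1,v_2)$ is an injective PA map whose domain contains $K$, with
$$v_\#\rho=\tilde\rho=\tilde\mu\otimes\tilde\nu.$$
Then $v(K)=\operatorname{supp}\tilde\mu\times\operatorname{supp}\tilde\nu$, and $\rho(E)=\tilde\rho(v(E))$ for Borel $E\subset K$. We consider only chambers that meet $D$; their closures cover $K$. A piece $M=(M_1,M_2)$ is *diagonal* if $M_1$ depends only on $z$ and $M_2$ only on $s$.

**Lemma 1 (A single piece).** *Let $M$ be the piece on a chamber $P$.*

*(a) We have $\mathbb R^n=\ker M_1\oplus\ker M_2$, and $\dim\ker M_2$ is the Hausdorff dimension of $\operatorname{supp}\tilde\mu$.*

*(b) Suppose $\ker M_2=\mathbb R^p\times\{0\}$, and $U$ is curved near $z$ for some $(z,s)\in P\cap D$. Then $M$ is diagonal. The same holds with the blocks exchanged.*

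*Proof.* (a) Let $M'$ be the piece on any chamber $P'$. The set $v(K)$ contains $M_1(P\cap D)\times M_2'(P'\cap D)$, and it lies in finitely many affine spaces of dimension $n$. Hence $\operatorname{rk}M_1+\operatorname{rk}M_2'\le n$. Injectivity gives $\operatorname{rk}M_1+\operatorname{rk}M_2\ge n$ for every piece. So the two ranks sum to $n$ and do not depend on the piece. The kernels are therefore complementary, and $\operatorname{supp}\tilde\mu=v_1(K)$ has dimension $\operatorname{rk}M_1=\dim\ker M_2$.

(b) By (a), $M$ is an affine bijection onto $\operatorname{im}M_1\times\operatorname{im}M_2$. Thus
$$\rho_M(E):=\tilde\rho(M(E))$$
is a finite product measure for the splitting $\ker M_2\oplus\ker M_1$. It equals $\rho$ on $P\cap D$. The absolutely continuous part of a product is the product of the absolutely continuous parts. Consequently the mixed second differences of $W$ along the two kernels vanish locally almost everywhere, and
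$$\partial_a\partial_bW=0\ \text{ on }P\cap D\qquad(a\in\ker M_1,\ b\in\ker M_2).$$
Write $a=(a_1,a_2)$ and let $b$ range over $\mathbb R^p\times\{0\}$. Then $\partial_{a_1}U$ is constant near $z$, so $a_1=0$. Hence $\ker M_1=\{0\}\times\mathbb R^q$. ∎

**Lemma 2 (Oblique shears).** *Let $\{\ell=0\}$ be an oblique hyperplane through $x_0\in D$. Let $T(x)=x+\ell(x)w$, with $\det T>0$. Suppose $\rho(TE)=\rho(E)$ for all Borel $E\subset\{\ell>0\}$ in a neighborhood of $x_0$. Then $\det T=1$, and $\partial_wW=0$ near $x_0$.*

*Proof.* Take $x_0$ as the origin, so that $\det T=1+\ell(w)$. Suppose $\ell(w)\ne0$. In coordinates $x=y+tw/\ell(w)$ with $y\in\ker\ell$, the map $T$ multiplies $t$ by $\det T\neq1$. For a small cylinder $E=\{|y|<\varepsilon,\ 0<t<\varepsilon\}$, one of $E$ and $TE$ contains the other, and the difference has nonempty interior. The difference has positive measure, a contradiction. So $\ell(w)=0$.

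It follows that $W\circ T=W=W\circ T^{-1}$ almost everywhere on a small half-ball in $\{\ell>0\}$. We shrink this half-ball as needed. By obliqueness, there are $e\in\mathbb R^p\times\{0\}$ and $e'\in\{0\}\times\mathbb R^q$ with $\ell(e)=\ell(e')=1$. Since $\partial_e\partial_{e'}W=0$, the chain rule gives
$$\partial_{e+w}\partial_{e'+w}W=0,\qquad \partial_{e-w}\partial_{e'-w}W=0.$$
Adding these yields $\partial_w^2W=0$. Thus $W$ is affine on almost every line parallel to $w$, and
$$0=W\circ T-W=\ell\,\partial_wW.$$
Hence $\partial_{w_1}U(z)+\partial_{w_2}V(s)=0$ on the half-ball. The two terms are therefore opposite constants on its two projections. By obliqueness, these projections are full neighborhoods of the origin. ∎

**Lemma 3 (Crossing an oblique wall).** *Let $x_0\in D$ be a wall point with oblique wall $\{\ell=0\}$. Suppose the piece $M$ on the side $\ell<0$ is diagonal. Then the piece on the other side is $M'=M\circ T$, where $T(x)=x+\ell(x)w$, $\det T=1$, and $\partial_wW=0$ near $x_0$.*

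*Proof.* Take $x_0$ as the origin. Both $\rho$ and $\rho_M$ are product measures in $(z,s)$, and they agree on a half-ball $B^-\subset\{\ell<0\}$.

Choose small $z_*,s_*$ with $\ell_1(z_*)<0$ and $\ell_2(s_*)<0$. Choose neighborhoods $Z_*,S_*$ of these points, and $Z_0,S_0$ of the origins, such that $Z_0\times S_*$, $Z_*\times S_0$ and $Z_*\times S_*$ lie in $B^-$. Every finite product measure $m$ satisfies
$$m(E\times E')\,m(Z_*\times S_*)=m(E\times S_*)\,m(Z_*\times E').$$
Since $\rho(Z_*\times S_*)>0$, we obtain $\rho_M=\rho$ on the full neighborhood $Z_0\times S_0$.

In particular, $M(x)\in\operatorname{supp}\tilde\rho=v(K)$ for all small $x$. Take such an $x$ with $\ell(x)>0$ and write $M(x)=v(y)$. The point $y$ is small, by continuity of $v^{-1}$. Also $\ell(y)>0$, since otherwise $M(y)=M(x)$ with $y\ne x$.

The maps $M,M'$ agree on the wall, so $M'=M+\ell(\cdot)\tilde w$ for some $\tilde w$. Therefore $M(x)-M(y)=\ell(y)\tilde w$. Setting $w=(x-y)/\ell(y)$ gives $M'=M\circ T$, with $\det T=\ell(x)/\ell(y)>0$. For Borel $E\subset\{\ell>0\}$ near the origin,
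$$\rho(E)=\tilde\rho(M'E)=\rho_M(TE)=\rho(TE).$$
Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 2

Equality of the target distributions gives $v_\#\rho=\tilde\mu\otimes\tilde\nu$. Equality of the background supports gives
$$v(\operatorname{supp}\mu\times\{0\})=\operatorname{supp}\tilde\mu\times\{0\}.$$
So $\operatorname{supp}\tilde\mu$ has dimension $p$. By Lemma 1(a), every piece has $\dim\ker M_2=p$ and $\dim\ker M_1=q$.

Since $\mathcal Z\times\{0\}\subset K$, the closure of some chamber contains $p+1$ affinely independent points of this set. For its piece, $M_2$ vanishes at those points. Hence $\ker M_2=\mathbb R^p\times\{0\}$, and the piece is diagonal by Lemma 1(b).

Now pass from a diagonal piece $M$ to a piece $M'$ through a wall point in $D$.

- At an $s$-wall, the linear parts agree on $\mathbb R^p\times\{0\}$. So $\ker M_2'=\mathbb R^p\times\{0\}$, and $M'$ is diagonal by Lemma 1(b).
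- At a $z$-wall, the same argument applies with the blocks exchanged.
- At an oblique wall, Lemma 3 makes $\partial_{w_1}U$ and $\partial_{w_2}V$ locally constant. Curvedness gives $w=0$, so $M'=M$.

As $D$ is connected, all pieces are diagonal. Thus $v$ is locally Lipschitz on $D$, with $\partial_sv_1=0$ and $\partial_zv_2=0$ almost everywhere. Since $\mathcal Z$ and $\mathcal S$ are connected, $v=(g(z),h(s))$ on $D$, and by continuity on $K$. ∎

## Appendix C. The Criterion for Smooth Priors

### C.1 A Shear Along Level Lines Creates a Plateau

**Lemma 4.** *Let $F\in C^1(\mathbb R^m)$ tend to $-\infty$ at infinity. Let $\Phi$ be a PA homeomorphism of $\mathbb R^m$ that preserves $e^Fdx$.*

*(a) We have $F\circ\Phi=F$, and every piece of $\Phi$ has determinant $\pm1$.*

*(b) Let $T(x)=x+\ell(x)w$, where $w\ne0$, $\det T=1$, and $\ell$ is a nonconstant affine function vanishing at $x_0$. Suppose $\Phi=T$ and $\partial_wF=0$ on $\{\ell>0\}$ near $x_0$. Then every open set $G\ni x_0$ with $G+\mathbb Rw=G$ contains a plateau of $F$.*

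*Proof.* (a) On each chamber, $F-F\circ\Phi=\log|\det D\Phi|$. The left side is continuous and takes finitely many values, so it is constant. The constant is zero because $F$ and $F\circ\Phi$ have the same finite maximum.

(b) Since $\det T=1$, the function $\ell$ is constant along $w$, and the linear part of $T$ fixes $w$. Let $B^+$ be a half-ball on which the hypotheses hold. Choose $x_1\in B^+\cap G$ so close to $x_0$ that $Tx_1\in B^+$. Choose it generically, so that the line $x(t)=x_1+tw$ meets the hyperplanes of $\Phi$ only transversally and only at wall points. With $\delta=\ell(x_1)>0$, we have $Tx(t)=x(t+\delta)$.

Call $t$ *sliding* if $\Phi=T$ and $\partial_wF=0$ near $x(t)$. The sliding times form an open set containing $[0,\delta]$. Since $F$ is constant on no half-line, there is a first positive non-sliding time $t^*$, and $t^*>\delta$.

The time $t^*-\delta$ is sliding. Near $x(t^*-\delta)$ we therefore have $F\circ T=F$ and $\partial_wF=0$. It follows that $\partial_wF=0$ on a full neighborhood of $x^*=x(t^*)$. So the condition that fails at $t^*$ is $\Phi=T$. That is, $x^*$ is a wall point at which the piece changes from $T$ to some $M'\ne T$.

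Let $w'$ be the image of $w$ under the linear part of $M'$. Let $\Pi$ be the image of the wall under $T$; it is transversal to $w$. Near $Tx^*\in G$, part (a) gives $\partial_wF=0$ on one side of $\Pi$ and $\partial_{w'}F=0$ on the other. By continuity, $\partial_{w'}F=0$ on $\Pi$. On the first side, $\nabla F$ is constant along $w$. Hence both derivatives vanish on that side near $Tx^*$.

Suppose $w'=\kappa w$. Since $M'$ and $T$ agree on the wall, $\det M'=\kappa$. Part (a) and injectivity then give $\kappa=1$, so $M'=T$, a contradiction. Thus $w,w'$ are independent, and $G$ contains a plateau. ∎

### C.2 Identifiability on a Strip

**Lemma 5.** *Let $\mu,\nu$ be smooth, and suppose $W$ has no plateau. Let $U$ be curved on an open ball $Z^*$. Let $v:\mathbb R^n\to\mathbb R^p\times\mathbb R^{\tilde q}$ be injective and PA, with $v_\#\rho=\mu\otimes\tilde\nu$. Call $s$ good if there is a $c$ such that $v(z,s)=(z,c)$ for all $z\in Z^*$.*

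*If some $s$ is good, then $v(z,s)=(z,h(s))$ on $Z^*\times\mathbb R^q$, where $h$ is a PA homeomorphism onto $\operatorname{supp}\tilde\nu$ and $h_\#\nu=\tilde\nu$.*

*Proof.* The good set is closed. We show that it contains a neighborhood of any good point $s_0$.

*A symmetry of the true prior.* The image of $v$ is $\mathbb R^p\times\operatorname{supp}\tilde\nu$. Put $\bar v(z',z,s)=(z',v(z,s))$, and let $\sigma$ exchange the first two blocks. Then
$$\Phi=\sigma\circ\bar v^{-1}\circ\sigma\circ\bar v$$
is a PA homeomorphism of $\mathbb R^p\times\mathbb R^n$. It preserves $\mu\otimes\rho$, whose log-density is $F(z',x)=U(z')+W(x)$.

The set $G=Z^*\times\mathbb R^n$ contains no plateau of $F$. Indeed, curvedness on $Z^*$ would force both directions to have zero $z'$-component, giving a plateau of $W$.

*Small boxes.* The hyperplanes of $v$ other than $s$-walls cut $Z^*\times\{s_0\}$ into finitely many sets $Z_i\times\{s_0\}$, with $Z_i$ open and convex. Fix $i$. There are balls $Z'\subset Z_i$ and $B\ni s_0$ such that $Z'\times B$ meets only $s$-walls through $s_0$.

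Every chamber meeting this box has $Z'\times\{s_0\}$ in its closure. As $s_0$ is good, its piece satisfies $\partial_zM=(I,0)$. By Lemma 1, this piece has $\ker M_2=\mathbb R^p\times\{0\}$ and is diagonal. Hence, for some PA map $h_i$,
$$v(z,s)=(z,h_i(s))\quad\text{on }Z'\times B.\tag{1}$$

*Extension to $Z_i\times B$.* Suppose (1) fails somewhere in $Z_i\times B$, and therefore on an open subset. Choose $s_1$ in the projection of that subset, on no $s$-wall, and such that the other hyperplanes have distinct traces on $\mathbb R^p\times\{s_1\}$. A generic segment in $Z_i\times\{s_1\}$, from $Z'\times\{s_1\}$ to a point where (1) fails, meets the hyperplanes only at wall points.

Let $x_0$ be the first point of the segment at which the piece changes. Its wall is not an $s$-wall, by the choice of $s_1$. It is not a $z$-wall, by the definition of $Z_i$. So Lemma 3 applies. Just beyond the wall,
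$$v=(\mathrm{id}\times h_i)\circ T,\qquad T(x)=x+\ell(x)w,$$
with $w\ne0$, $\det T=1$, and $\partial_wW=0$ near $x_0$.

Take $z'\in Z'$ and $x$ near $x_0$ with $\ell(x)>0$, and write $Tx=(\zeta,\eta)$. By (1), the four factors of $\Phi$ act as
$$(z',x)\mapsto(z',\zeta,h_i(\eta))\mapsto(\zeta,z',h_i(\eta))\mapsto(\zeta,z',\eta)\mapsto(z',Tx).$$
Lemma 4(b), with direction $(0,w)$, gives a plateau of $F$ in $G$. This contradiction proves (1) on $Z_i\times B$.

*Conclusion.* There are finitely many $Z_i$, and their union is dense in $Z^*$. For $s$ near $s_0$ we therefore have $v_1(z,s)=z$ on $Z^*$. The continuous map $v_2(\cdot,s)$ takes finitely many values there, so it is constant. The good set is thus open, and equals $\mathbb R^q$.

The resulting map $h$ is injective and PA. For Borel $E\subset\mathbb R^q$,
$$\mu(Z^*)\,\nu(E)=(\mu\otimes\tilde\nu)\big(v(Z^*\times E)\big)=\mu(Z^*)\,\tilde\nu(h(E)).$$
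So $h_\#\nu=\tilde\nu$, and the closed set $h(\mathbb R^q)$ is the support of $\tilde\nu$. ∎

### C.3 Proof of Theorem 1

Example 1 proves necessity and the last assertion. Assume now that $W$ has no plateau, and let $v$ come from an equivalent model.

**Step 1: each prior is curved on some ball.** Since $U\to-\infty$, there is a large closed ball in which $U(z)-\xi\cdot z$ has an interior maximum for every small $\xi$. The image of $\nabla U$ therefore contains an open set. By Sard's theorem, $\nabla^2U$ is invertible at some point, and hence on a ball $Z^*$. Then $U$ is curved on $Z^*$. Likewise $V$ is curved on a ball $S^*$.

**Step 2: reduction to the true priors.** Equality of the background distributions gives $v(z,0)=(g(z),0)$, where $g$ is a PA homeomorphism onto $\operatorname{supp}\tilde\mu$ and $g_\#\mu=\tilde\mu$. Apply Lemma 5 to $(g^{-1}\times\mathrm{id})\circ v$, for which $s=0$ is good. It provides $h$ such that
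$$\phi_0=(g^{-1}\times h^{-1})\circ v$$
is a $\rho$-preserving PA homeomorphism of $\mathbb R^n$, equal to the identity on $Z^*\times\mathbb R^q$.

Apply Lemma 5 to $\phi_0$ with the blocks exchanged; every point of $Z^*$ is then good. We get $\phi_0(z,s)=(k(z),s)$ on $\mathbb R^p\times S^*$. Here $k$ is a $\mu$-preserving PA homeomorphism, equal to the identity on $Z^*$. Thus $\phi=(k^{-1}\times\mathrm{id})\circ\phi_0$ preserves $\rho$, and
$$\phi=\mathrm{id}\quad\text{on }(Z^*\times\mathbb R^q)\cup(\mathbb R^p\times S^*).\tag{2}$$
It remains to prove $\phi=\mathrm{id}$, for then $v=(g\circ k)\times h$.

**Step 3: reduction to a corner.** The $z$-walls and $s$-walls of $\phi$ cut $\mathbb R^p$ and $\mathbb R^q$ into open convex cells. Call a product of two cells a *box*. Every wall meeting a box is oblique.

If $\phi$ is the identity on an open subset of a box, it is the identity on the whole box. Otherwise the identity piece would meet another piece at an oblique wall, and Lemmas 3 and 4(b) would give a plateau. Call such a box *trivial*.

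Suppose some box is nontrivial. Join its two cells to cells $Z_0$ meeting $Z^*$ and $S_0$ meeting $S^*$, by chains of adjacent cells $Z_0,Z_1,\dots$ and $S_0,S_1,\dots$. Choose a nontrivial box $Z_i\times S_j$ with $i+j$ minimal. By (2), $i,j\ge1$. The boxes with indices $(i-1,j)$, $(i,j-1)$ and $(i-1,j-1)$ are trivial.

Let $a(z)=0$ separate $Z_{i-1}$ from $Z_i$, and let $b(s)=0$ separate $S_{j-1}$ from $S_j$, with $a>0$ on $Z_i$ and $b>0$ on $S_j$. Put
$$R=\{a=b=0\},\qquad Q=\{a>0,\ b>0\}.$$
Take as origin a generic point of the product of the two common facets. Every hyperplane of $\phi$ through this point contains $R$. From now on we work near the origin.

There, $\phi$ is the identity outside $Q$, so by injectivity it maps $Q$ into $Q$. Hyperplanes of the form $\{b=\theta a\}$, with $\theta>0$, divide $Q$ into wedges. Let $A_0,\dots,A_m$ be the pieces on these wedges, ordered from the face $a=0$ to the face $b=0$. They are linear and fix $R$ pointwise.

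The map $A_0$ fixes $\{a=0\}$ pointwise, so
$$A_0x=x+a(x)w.$$
Here $w\ne0$, because the box is nontrivial. Lemma 4(a) and injectivity give $\det A_0=1$, so $a(w)=0$. We will show that $\partial_wW=0$ on $Q$ near the origin.

**Step 4: the walls inside the corner.** Let $\{\ell_r=0\}$ be the wall between the wedges of $A_{r-1}$ and $A_r$, with $\ell_r>0$ on the latter. It is oblique. Its image under $A_{r-1}$ contains $R$ and meets $Q$, so the image is oblique too.

By Lemma 4(a), the function
$$E=W\circ A_{r-1}-W$$
vanishes on the wedge of $A_{r-1}$. It is a sum of four terms, each depending on one block of $x$ or one block of $A_{r-1}x$. As the wall and its image are oblique, each term is invariant along some vector transversal to the wall. Choose these vectors $d_1,\dots,d_4$ pointing into $\{\ell_r<0\}$. Taking successive differences gives
$$\sum_{I\subset\{1,2,3,4\}}(-1)^{|I|}\,E\Big(x+\sum_{t\in I}d_t\Big)=0.$$
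Fix a point of the wall in $Q$. Take the $d_t$ short, and then take $x$ close to that point. Every summand with $I\ne\emptyset$ vanishes, so $E(x)=0$. Thus $E$ vanishes on a full neighborhood of the point.

The map $T_r=A_{r-1}^{-1}A_r$ fixes the wall pointwise, so $T_rx=x+\ell_r(x)u_r$ for some $u_r$. Its determinant is $1$, by Lemma 4(a) and injectivity. Near the chosen point, on the side $\ell_r>0$,
$$W(T_rx)=W(A_{r-1}T_rx)=W(A_rx)=W(x).$$
Lemma 2 gives $\partial_{u_r}W=0$ near that point.

The $z$-term and the $s$-term of $\partial_{u_r}W$ are thus locally constant along the part of the wall lying in $Q$ near the origin. That part is convex, so the two terms are opposite constants on its projections. These projections contain all small $z$ with $a(z)>0$ and all small $s$ with $b(s)>0$. Hence
$$\partial_{u_r}W=0\quad\text{on }Q\text{ near the origin},\qquad r=1,\dots,m.\tag{3}$$

**Step 5: the contradiction.** Choose $e\in\mathbb R^p\times\{0\}$ with $a(e)=1$. Since $A_m$ fixes $\{b=0\}$ pointwise, $A_me=e$. Therefore
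$$T_1\cdots T_m\,e=A_0^{-1}A_me=e-w.$$
Each $T_r$ changes its argument by a multiple of $u_r$, so $w\in\operatorname{span}(u_1,\dots,u_m)$. By (3), $\partial_wW=0$ on $Q$ near the origin.

Apply Lemma 4(b) to $\phi$, with $T=A_0$ and $G=\mathbb R^n$, at a point of $\{a=0,\ b>0\}$ near the origin. It gives a plateau of $W$, contrary to our assumption. So every box is trivial, and $\phi=\mathrm{id}$. ∎
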